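\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Enc}{\mathsf{E}}
\newcommand{\Dec}{\mathsf{D}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nonlinear feature space sketching for logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
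Dexter, Khanna, Raheel, and Drineas bounded the error of linear dimensionality reduction for regularized logistic regression and asked about nonlinear methods. We determine how much nonlinearity can gain in the worst case over labels. For the training loss, one simple nonlinear map is optimal on every data matrix: project onto a subspace, and send all points outside an ellipsoid to zero. This map can be computed in polynomial time. With $(1+\epsilon)(k+2)$ features, its excess loss is within a factor $O(\epsilon^{-5})$ of that of any model with $k$ continuously trained parameters. Without the ellipsoid one loses a further factor of the condition number $\kappa$, and this is tight. For the forward error, nonlinear encoders gain at most a factor $O(\kappa)$ over a linear sketch of comparable size, and an encoder with $O(\log\kappa)$ bits attains this factor up to logarithms.
\end{abstract}

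\section{Introduction}

Logistic regression is often run on a compressed representation of the data. The representation may be linear, as with principal components or selected features, or nonlinear, as with kernel PCA or an autoencoder. It is typically computed once, before any labels are seen, and then reused for many tasks. We ask which representation is best for this purpose.

Formally, let $X\in\R^{n\times d}$ have rows $x_i^T$ and let $\lambda>0$. For scores $u\in\R^n$ and labels $y\in[-1,1]^n$, the logistic loss is
\[
\ell(u,y)=\sum_{i=1}^n\Big(\tfrac{1+y_i}{2}\log(1+e^{-u_i})+\tfrac{1-y_i}{2}\log(1+e^{u_i})\Big)
=\sum_{i=1}^n\Big(\log\big(2\cosh\tfrac{u_i}{2}\big)-\tfrac{y_iu_i}{2}\Big).
\]
We call the labels \emph{hard} if $y\in\{-1,1\}^n$. Other values encode class probabilities or repeated observations. The regularized problem is
\begin{equation}\label{eq:problem}
\beta_d(y)=\argmin_{\beta\in\R^d}\Lcal_y(\beta),\qquad \Lcal_y(\beta)=\ell(X\beta,y)+\frac\lambda2\|\beta\|_2^2 .
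\end{equation}
We write $\OPT(y)$ for its optimal value and $\kappa=1+\|X\|_2^2/(4\lambda)$ for its condition number. The function $\Lcal_y$ is $\lambda$-strongly convex and has a $\lambda\kappa$-Lipschitz gradient.

Dexter, Khanna, Raheel, and Drineas~\cite{DKRD23} studied \emph{linear sketches}, which replace $X$ by $XP$ for a matrix $P$ with orthonormal columns. If $\beta_P(y)$ solves the sketched problem, they determine the squared \emph{forward error} $\|P\beta_P(y)-\beta_d(y)\|_2^2$ up to a factor of order $\kappa$. They also show that replacing $X$ by $\tilde X$ changes the loss by at most $\sqrt n\|X-\tilde X\|_2\|\beta\|_2$, which is tight on some inputs. These bounds evaluate a given linear sketch. They do not say which sketch to choose or whether a different kind of map would do better, and Section~4 of~\cite{DKRD23} leaves nonlinear dimensionality reduction as an open direction. We prove lower bounds against nonlinear methods that hold for each individual $X$, and we construct sketches that match them.

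\subsection{Our contributions}

Throughout, $k\ge1$ is an integer, $\epsilon\in(0,1]$, and $r=\lfloor(1+\epsilon)(k+2)\rfloor$. All guarantees are in-sample and are worst case over the labels.

\textbf{An optimal nonlinear sketch.}
A \emph{gated sketch} is a map
\[
x\ \longmapsto\ P^Tx\cdot\mathbf 1\{x^TQx\le1\},\qquad Q\succeq0 .
\]
For every $X$ and $\lambda$ we compute a gated sketch with at most $r$ features whose excess loss over $\OPT$ is at most $O(\epsilon^{-5})$ times that of \emph{any} $k$-dimensional method (Theorem~\ref{thm:main}). The competitor may use any embedding of the rows, or any model whose $k$ trained parameters depend continuously on the labels. It is not even charged for regularization. The factor does not depend on $n$, $d$, $k$, or $\kappa$. Against embeddings the same holds on hard labels alone, up to an additive $k\log2$.

\textbf{The price of linearity.}
Removing the gate costs a factor $O(\kappa)$, and this is tight. There are inputs on which one gated feature beats any prescribed number of linear features by a factor $\Omega(\kappa)$ (Theorem~\ref{thm:gate}). So nonlinearity can help a great deal, but up to constants all of its benefit comes from ignoring outliers. Some slack in the dimension is also necessary: with only $k+3$ features, gated sketches can lose a factor $\Omega(\log k)$ (Theorem~\ref{thm:slack}).

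\textbf{Low-rank approximation.}
We compute a matrix of rank at most $r$ whose additive error for the logistic loss is, on every input, within a factor $O(\epsilon^{-5/2})$ of that of the best matrix of rank $k$ (Theorem~\ref{thm:lowrank}). The truncated SVD, which optimizes the bound of~\cite{DKRD23}, can be worse by a factor $\Omega(\sqrt{n/r})$.

\textbf{Forward error.}
One linear sketch with at most $r$ features has, for all $\lambda$, forward error within a factor $O(\epsilon^{-5/2}\kappa)$ of that of any method that summarizes the labels by $k$ continuous parameters or by $k/9$ bits (Theorem~\ref{thm:forward}). For bits, the factor $\kappa$ is tight up to logarithms (Theorem~\ref{thm:chain}).

\subsection{Related Work}

Most work on sketching logistic regression reduces the number of rows~\cite{MSSW18,MO24,AMOP26}. The sequel~\cite{DDK24} to~\cite{DKRD23} strengthens the space lower bounds and again treats low-rank approximation in the worst case over $X$. For the feature space, \cite{ZMJYZ13,LP20} analyze randomized linear sketches, and~\cite{LP20} also proves lower bounds for such methods. Kamath, Montasser, and Srebro~\cite{KMS20} study the dimension that an arbitrary embedding needs in order to approximate a hypothesis class. Their upper bounds use random projections and depend on norms rather than on the individual data set. They allow a random embedding to be judged on each target separately, whereas our labels are chosen after the embedding. We are not aware of earlier matching bounds for nonlinear reductions of problem~\eqref{eq:problem} on every $X$.

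Our model of nonlinear methods, and the use of the Borsuk--Ulam theorem against it, come from the manifold widths of DeVore, Howard, and Micchelli~\cite{DHM89}. The step for hard labels is in the spirit of the Hobby--Rice theorem~\cite{HR65}. For general convex sets, comparisons between different widths lose powers of $k$; see~\cite{KNU24}. We avoid this loss by using the geometry of $\ell_1$. The linear inequality~\eqref{eq:minmax} is close to classical results on Euclidean sections and cotype~\cite{FLM77,Pisier89}, and we claim no priority for it as an existence statement; see also~\cite{Malykhin22} for widths in $L_1$. Our main technical result, Proposition~\ref{prop:key}, is a constructive version for a loss that saturates, which is where outliers appear. Discarding a small set and reweighting the rest is the idea of Maurey--Nikishin factorization~\cite{Maurey74}. Our weights are a truncated variant of Lewis weights~\cite{Lewis78,CP15,JLLS24}, found through a log-determinant potential as in~\cite{Barthe98}.

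\section{Approximating the optimal logistic loss}\label{sec:loss}

Each summand of $\ell(u,y)$ is nonnegative, is $1$-Lipschitz in $u_i$, and equals $\log2$ at $u_i=0$. Since $0\le\log\cosh t\le t^2/2$,
\begin{equation}\label{eq:basic}
n\log2-\tfrac12y^Tu\ \le\ \ell(u,y)\ \le\ n\log2-\tfrac12y^Tu+\tfrac18\|u\|_2^2 .
\end{equation}
We use the convention $\sign(0)=1$.

\begin{definition}
A \emph{$k$-dimensional reduction} consists of a continuous encoder $\Enc:[-1,1]^n\to\R^k$ and an arbitrary decoder $\Dec:\R^k\to\R^n$. Both may depend on $X$ and $\lambda$. Define
\begin{align*}
\Delta_k&=\inf_{\Enc,\Dec}\ \sup_{y\in[-1,1]^n}\big[\ell(\Dec(\Enc(y)),y)-\OPT(y)\big],\\
\Delta_k^{\pm}&=\inf_{Z\in\R^{n\times k}}\ \max_{y\in\{-1,1\}^n}\Big[\inf_{\gamma\in\R^k}\ell(Z\gamma,y)-\OPT(y)\Big].
\end{align*}
\end{definition}

One can think of $\Enc$ as training and of $\Dec$ as prediction. In particular, let the rows of $Z\in\R^{n\times k}$ be any embedding of the data. Logistic regression on $Z$, with any regularizer, sees the labels only through $Z^Ty$, so it is a $k$-dimensional reduction. We restrict $\Delta_k^\pm$ to embeddings because one real number can encode a whole vector of hard labels.

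\begin{definition}
Let $P$ have orthonormal columns and let $Q\succeq0$. The \emph{gated sketch} $(P,Q)$ has outlier set $S=\{i:x_i^TQx_i>1\}$ and feature matrix $Z$ with rows $x_i^TP\cdot\mathbf 1\{i\notin S\}$. Its excess loss is
\[
\exc(P,Q)=\sup_{y\in[-1,1]^n}\Big[\min_\gamma\Big(\ell(Z\gamma,y)+\frac\lambda2\|\gamma\|_2^2\Big)-\OPT(y)\Big].
\]
The case $Q=0$ is the linear sketch of~\cite{DKRD23}.
\end{definition}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Given $X,\lambda,k,\epsilon$, one can compute a gated sketch $(P,Q)$ with at most $r$ features such that
\[
\exc(P,Q)\le C\epsilon^{-5}\Delta\quad\text{and}\quad \exc(P,0)\le C\epsilon^{-5}\kappa\,\Delta,
\qquad\text{where }\Delta=\min\{\Delta_k,\ \Delta_k^\pm+k\log2\}.
\]
\end{theorem}

The algorithm is deterministic. We work in exact arithmetic and count singular value decompositions. Their number is polynomial in $n$, $\log(1/\epsilon)$, and $\max_\sigma|\log(\sigma^2/\lambda)|$, where $\sigma$ ranges over the nonzero singular values of $X$.

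The proof compares two quantities. The first measures what $P$ misses outside the set $S$:
\[
w_S(P)=\max\Big\{\sum_{i\notin S}|x_i^Tv|:\ \|v\|_2\le1,\ P^Tv=0\Big\},\qquad w(P)=w_\emptyset(P).
\]
The second measures how much $\beta$ gains over the zero vector on the labels $\sign(X\beta)$:
\[
\Gamma(\beta)=\sum_{i=1}^n\phi(x_i^T\beta)-\frac\lambda2\|\beta\|_2^2,\qquad \phi(u)=\log2-\log(1+e^{-|u|}).
\]
The function $\phi$ is concave and increasing on $[0,\infty)$, and $|u|/2-u^2/8\le\phi(u)\le|u|/2$ by~\eqref{eq:basic}.

\begin{proposition}\label{prop:key}
Let $c_0=2^{-25}$. At the cost stated above, one can compute a number $m\ge0$ and a gated sketch $(P,Q)$ with at most $r$ features such that:
\begin{itemize}
\item[(a)] $|S|\le4m$ and $w_S(P)^2\le40\lambda m/\epsilon$;
\item[(b)] there is $V\in\R^{d\times(k+1)}$ with $\Gamma(Va)\ge c_0\epsilon^4m$ for all unit vectors $a\in\R^{k+1}$.
\end{itemize}
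\end{proposition}

\subsection{Matching upper and lower bounds}\label{sec:mainproof}

We first deduce Theorem~\ref{thm:main} from the proposition.

\begin{lemma}\label{lem:upper}
Every gated sketch satisfies $\exc(P,Q)\le|S|\log2+w_S(P)^2/(2\lambda)$.
\end{lemma}
\begin{proof}
Write $\beta_d(y)=P\gamma+v$ with $P^Tv=0$, and use $\gamma$ in the sketched problem. Each outlier costs $\log2$, while its original cost was nonnegative. The loss of the other rows grows by at most $w_S(P)\|v\|_2$, and the penalty falls by $\lambda\|v\|_2^2/2$. Maximizing over $\|v\|_2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:upper} and part (a), $\exc(P,Q)\le23m/\epsilon$. Since $w(P)\le\sqrt{|S|}\,\|X\|_2+w_S(P)$, we also have
\[
\exc(P,0)\le\frac{4m\|X\|_2^2}{\lambda}+\frac{40m}{\epsilon}\le\frac{40\kappa m}{\epsilon}.
\]
It remains to show that $\Delta\ge c_0\epsilon^4m$.

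Fix a reduction $(\Enc,\Dec)$ and $T>0$. The map $a\mapsto\tanh(TXVa)$, with $\tanh$ applied entrywise, is odd and continuous on the unit sphere of $\R^{k+1}$. By the Borsuk--Ulam theorem, a continuous map from this sphere to $\R^k$ takes equal values at two antipodal points. Hence there is a unit vector $a$ such that $y=\tanh(TXVa)$ satisfies $\Enc(y)=\Enc(-y)$. The decoder returns the same scores $u$ for $y$ and $-y$, and $\ell(u,y)+\ell(u,-y)\ge2n\log2$ by~\eqref{eq:basic}. On the other hand, $t(1-\tanh Tt)\le1/T$ for $t\ge0$, so
\[
\OPT(-y)=\OPT(y)\le\Lcal_y(Va)\le n\log2-\Gamma(Va)+n/T .
\]
Letting $T\to\infty$ gives $\Delta_k\ge c_0\epsilon^4m$.

For hard labels, fix $Z$ and take $\Enc(y)=Z^Ty$. For each $T$ we get a unit vector $a_T$ with $Z^T\tanh(TXVa_T)=0$. Pass to a subsequence along which $a_T\to a$ and the label vectors converge, and put $\beta=Va$. The limit shows that the polytope
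\[
\big\{h\in[-1,1]^n:\ Z^Th=0,\ \ h_i=\sign(x_i^T\beta)\text{ whenever }x_i^T\beta\ne0\big\}
\]
is nonempty. Let $h$ be a vertex. The rows of $Z$ with $|h_i|<1$ are linearly independent, so there are at most $k$ of them. Put $y=\sign(h)$. Then $y-h$ lies in $[-1,1]^n$ and has at most $k$ nonzero entries. A summand of $\ell$ with label zero is at least $\log2$, so for every $\gamma$,
\[
\ell(Z\gamma,y)=\ell(Z\gamma,y-h)\ge(n-k)\log2 .
\]
Since $\OPT(y)\le\Lcal_y(\beta)=n\log2-\Gamma(\beta)$, we conclude that $\Delta_k^\pm+k\log2\ge c_0\epsilon^4m$.
\end{proof}

\subsection{Constructing the sketch}\label{sec:weights}

The sketch consists of the principal components of $X$ after a reweighting of its rows. We choose the weights so that the large eigenvalues are supported evenly by the rows. If few eigenvalues are large, we obtain (a). If many are large, a random subspace of their eigenspace gives (b).

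Let $f(s)=(s-1)/s^2$ for $s\ge1$ and $f(s)=0$ for $s<1$. Let $g(s)=sf(s)$, so that $0\le f\le g\le1$. For weights $p\in(0,\infty)^n$ define
\[
A=\sum_{i=1}^n\frac{x_ix_i^T}{\lambda p_i},\qquad
\tau_i=\frac{x_i^Tf(A)x_i}{\lambda p_i},\qquad
N=\sum_{i=1}^n\tau_i=\tr g(A),\qquad
c_i=\frac{p_i}{1+p_i}.
\]
Each $\tau_i$ is at most a leverage score of the reweighted matrix, so $\tau_i\in[0,1]$. The number $N$ is a smoothed count of the eigenvalues of $A$ above one. We call $p$ \emph{$\theta$-balanced} if
\begin{equation}\label{eq:balanced}
\theta\tau_i\le c_i\le\theta(\tau_i+1/n)\qquad\text{for all }i .
\end{equation}

\begin{lemma}\label{lem:weights}
For every $\theta\in(0,n/2]$, $\theta$-balanced weights exist. They can be found with $O(n^2H^2)$ singular value decompositions, where $H=n+|\log\theta|+n\log(1+\|X\|_2^2/(\lambda\theta))$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. We also need two facts about Gaussian vectors. By the Gaussian Poincar\'e inequality, a $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. The second fact is the following.

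\begin{lemma}[Chevet and Gordon; see~\cite{Gordon85}]\label{lem:gordon}
Let $\nu$ be a seminorm on $\R^d$ with $\nu\le b\|\cdot\|_2$. Let $\xi\in\R^d$ and $G\in\R^{d\times j}$ have independent standard Gaussian entries. Then
\[
\EE\nu(\xi)-b\sqrt j\ \le\ \EE\min_{\|a\|_2=1}\nu(Ga)\ \le\ \EE\max_{\|a\|_2=1}\nu(Ga)\ \le\ \EE\nu(\xi)+b\sqrt j .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
If $\rank X\le r$, let $P$ span the row space of $X$ and take $Q=0$, $m=0$, and $V=0$. Assume from now on that $\rank X>r$. Put $\delta=\epsilon/4$ and $N_0=(k+2)/(1-\delta)$. Since $(1-\delta)^{-2}\le1+4\delta$ for $\delta\le1/4$,
\begin{equation}\label{eq:N0}
N_0/(1-\delta)\le(1+\epsilon)(k+2)<\rank X .
\end{equation}

\emph{Choice of scale.} Compute balanced weights for $\theta=n/2,\ n/4,\ n/8,\dots$, and stop when $N\ge N_0$. At $\theta=n/2$ we have $N\le\sum_ic_i/\theta<2<N_0$. To see that the search stops, let $\sigma$ be the least nonzero singular value of $X$ and suppose that $\theta\le\frac14\min\{1,\delta\sigma^2/\lambda\}$. Then $c_i\le2\theta\le1/2$, so $p_i\le4\theta$, and all nonzero eigenvalues of $A$ are at least $1/\delta$. Hence $N\ge(1-\delta)\rank X>N_0$. We therefore obtain a value $\theta$ whose weights have $N<N_0$, while the weights for $\theta'=\theta/2$ have $N\ge N_0$. Set $m=\theta N_0$.

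\emph{Proof of (a).} Use the weights for $\theta$. Let $Q=\theta f(A)/\lambda$, and let the columns of $P$ be orthonormal eigenvectors for the eigenvalues of $A$ above $1/\delta$. Each such eigenvalue contributes at least $1-\delta$ to $N$, so $P$ has at most $r$ columns by~\eqref{eq:N0}. Note that $x_i^TQx_i=\theta p_i\tau_i$ and $\sum_ic_i\le\theta(N+1)\le2m$.

If $i\in S$, then $1<\theta p_i\tau_i\le p_ic_i<p_i$, so $c_i>1/2$. This gives $|S|\le4m$. If $i\notin S$, then $c_i\le1/p_i+1/2$ by~\eqref{eq:balanced}. This forces $p_i<4$ and hence $p_i\le5c_i$. For a unit vector $v$ with $P^Tv=0$, the Cauchy--Schwarz inequality now gives
\[
\Big(\sum_{i\notin S}|x_i^Tv|\Big)^2\le\Big(\sum_{i\notin S}p_i\Big)\,\lambda\,v^TAv\le\frac{10\lambda m}{\delta}=\frac{40\lambda m}{\epsilon}.
\]

\emph{Proof of (b).} Use the weights for $\theta'$, so that $N\ge N_0$ and $\theta'N\ge m/2$. Let $W=(f(A)/\lambda)^{1/2}$, which satisfies $\|Wx_i\|_2^2=p_i\tau_i$. We omit the rows with $\tau_i=0$, for which $Wx_i=0$. For $\xi\in\R^d$ define
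\[
\zeta_i(\xi)=\frac{x_i^TW\xi}{\sqrt{p_i\tau_i}},\qquad \pi_i=\frac{\tau_i}{N},\qquad
\nu_1(\xi)=\sum_i\pi_i|\zeta_i(\xi)|,\qquad \nu_2(\xi)=\Big(\sum_i\pi_i\zeta_i(\xi)^2\Big)^{1/2}.
\]
The $\pi_i$ sum to one. Since $N\nu_2(\xi)^2=\xi^Tg(A)\xi$ and $f\le g\le1$,
\begin{equation}\label{eq:nu2}
\lambda\|W\xi\|_2^2\le N\nu_2(\xi)^2\le\|\xi\|_2^2 .
\end{equation}
Let $s>0$ and $\beta=s\sqrt{\theta'}\,W\xi$. By~\eqref{eq:balanced}, $\theta'\tau_i\le\min\{1,p_i\}$. Therefore $|x_i^T\beta|\ge\theta'\tau_i\,s|\zeta_i(\xi)|$, and concavity gives $\phi(x_i^T\beta)\ge\theta'\tau_i\,\phi(s\zeta_i(\xi))$. Summing over $i$ and using~\eqref{eq:nu2},
\begin{equation}\label{eq:gain}
\Gamma\big(s\sqrt{\theta'}\,W\xi\big)\ \ge\ \theta'N\Big(\frac s2\,\nu_1(\xi)-\frac{5s^2}{8}\,\nu_2(\xi)^2\Big).
\end{equation}

Now let $\xi\in\R^d$ and $G\in\R^{d\times(k+1)}$ be standard Gaussian, and let $a$ range over unit vectors. Each $\zeta_i(\xi)$ is standard normal, and $\nu_2$ is $N^{-1/2}$-Lipschitz by~\eqref{eq:nu2}. Lemma~\ref{lem:gordon} gives $\EE\max_a\nu_2(Ga)\le2$, so by the Poincar\'e inequality
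\begin{equation}\label{eq:max}
\EE\max_a\nu_2(Ga)^2\le5 .
\end{equation}
To bound $\nu_1$ from below when $k$ is close to $N$, we pass through an intermediate seminorm. Let $M=8/\delta$ and
\[
\nu_*(\xi)=\max\Big\{\sum_i\pi_ib_i\zeta_i(\xi):\ \sum_i\pi_ib_i^2\le1,\ \|b\|_\infty\le M\Big\},
\]
so that $\nu_*\le\nu_2$ and $\nu_*\le M\nu_1$. Put $q=\sum_i\pi_i\zeta_i^2\,\mathbf 1\{\zeta_i^2\le M\}$. Then $\EE q\ge1-3/M$, because $\EE\zeta_i^4=3$. If $q\ge1/M$, the vector $b_i=\zeta_i\mathbf 1\{\zeta_i^2\le M\}/\sqrt q$ is feasible and shows that $\nu_*\ge\sqrt q$. Hence $\nu_*^2\ge q-1/M$ always, and by the Poincar\'e inequality
\[
(\EE\nu_*(\xi))^2\ \ge\ 1-\frac4M-\frac1N\ \ge\ \frac{k+1}{N}+\frac\delta2 .
\]
The last step uses $(k+2)/N\le1-\delta$. Both $\EE\nu_*(\xi)$ and $\sqrt{(k+1)/N}$ are at most one, so they differ by at least $\delta/4$. Applying Lemma~\ref{lem:gordon} to $\nu_*$ yields
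\begin{equation}\label{eq:min}
\EE\min_a\nu_1(Ga)\ \ge\ \frac{\delta}{4M}=\frac{\epsilon^2}{512}=:\alpha .
\end{equation}
Take $s=2\alpha/25$ and $V=s\sqrt{\theta'}\,WG$. By \eqref{eq:gain}--\eqref{eq:min},
\[
\EE\min_a\Gamma(Va)\ge\frac{\theta'N\alpha^2}{50}\ge\frac{m\alpha^2}{100}\ge c_0\epsilon^4m .
\]
Some realization of $G$ therefore satisfies (b).
\end{proof}

\subsection{The gate and the extra features are necessary}

The next example has a weak signal along one direction, together with outliers that penalize any use of that direction. The full model neutralizes the outliers with its other coordinates. A gate ignores them. A linear sketch can do neither.

\begin{theorem}\label{thm:gate}
For all integers $q\ge1$ and $R\ge8$ there is an instance with $\lambda=1$ and $R^2/2\le\kappa\le R^2$ such that:
\begin{itemize}
\item[(i)] a gated sketch with one feature has excess loss at most $4q\log2$;
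\item[(ii)] for every subspace $U\subseteq\R^d$ of dimension at most $q$, there are hard labels $y$ with $\ell(X\beta,y)-\OPT(y)\ge qR^2/15$ for all $\beta\in U$.
\end{itemize}
Hence the factor $\kappa$ in Theorem~\ref{thm:main} is optimal.
\end{theorem}
\begin{proof}
Let $e_0,\dots,e_{2q}$ be the standard basis of $\R^{2q+1}$, and put $b=2qR^2$ and $a=R/\sqrt{2q}$. The matrix $X$ has $b$ \emph{light} rows $e_0/\sqrt b$ and, for $j=1,\dots,2q$, the pair of rows $Re_j\pm ae_0$. Then $n=b+4q$, the matrix $X^TX$ is diagonal, and $\|X\|_2^2=2R^2+1$. For $P=e_0$ and $Q=I$, the outliers are the $4q$ paired rows and $w_S(P)=0$. Lemma~\ref{lem:upper} gives (i).

For (ii), write $\beta=(t,v)\in\R\times\R^{2q}$. Let $h$ be a vertex of the polytope of all $h\in[-1,1]^{2q}$ such that $h^Tv=0$ for every $(t,v)\in U$. At least $q$ entries of $h$ are $\pm1$. Give the light rows label $1$, and give both rows of pair $j$ label $s_j=\sign(h_j)$.

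Let $(t,v)\in U$. One row of pair $j$ has margin $Rs_jv_j-a|t|$, so the pairs cost at least
\[
\sum_j\max\{0,\ a|t|-Rs_jv_j\}\ \ge\ \sum_j|h_j|\big(a|t|-Rs_jv_j\big)\ \ge\ qa|t|=\tfrac12\sqrt b\,|t| .
\]
The light rows cost at least $b\log2-\frac12\sqrt b\,|t|$ by~\eqref{eq:basic}. Thus $\ell(X\beta,y)\ge(n-4q)\log2$.

In the full problem take $t=2\sqrt b/9$ and $v_j=ats_j/R$. All paired rows have nonnegative margin, and $\|\beta\|_2^2=2t^2$. By~\eqref{eq:basic},
\[
\OPT(y)\le n\log2-\tfrac12\sqrt b\,t+\tfrac98t^2=n\log2-b/18 .
\]
The difference is at least $qR^2/9-4q\log2\ge qR^2/15$.
\end{proof}

The following result is proved in Appendix~\ref{app:proofs}. Taking $\epsilon=1/(k+2)$ in it shows that the factor $\epsilon^{-5}$ in Theorem~\ref{thm:main} cannot be replaced by $o(\log(1/\epsilon))$.

\begin{theorem}\label{thm:slack}
For every integer $q\ge4$ there are $k\in[2q,\,2\cdot25^q]$, $X$, and $\lambda$ such that $\Delta_k\le1/\lambda$, while every gated sketch with at most $k+q$ features has excess loss at least $(q-3)/(24\lambda)$.
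\end{theorem}

\subsection{Instance-optimal low-rank approximations}

When $\lambda$ is large, Proposition~\ref{prop:key} produces no outliers and becomes a statement about $X$ alone.

\begin{theorem}\label{thm:lowrank}
Let $c_*=\sqrt{c_0/5}$. Given $X,k,\epsilon$, one can compute $P$ with at most $r$ orthonormal columns such that either $w(P)=0$, or there is a subspace $\Vcal\subseteq\R^d$ of dimension $k+1$ with
\begin{equation}\label{eq:minmax}
\|Xv\|_1\ge\rho\|v\|_2\quad\text{for all }v\in\Vcal,\qquad\text{where }\rho=c_*\epsilon^{5/2}w(P).
\end{equation}
For all labels $y$ and every matrix $\tilde X\in\R^{n\times d}$ of rank at most $k$,
\[
\sup_{\beta\ne0}\frac{|\ell(X\beta,y)-\ell(XPP^T\beta,y)|}{\|\beta\|_2}\le w(P)
\qquad\text{and}\qquad
\sup_{\beta\ne0}\frac{|\ell(X\beta,y)-\ell(\tilde X\beta,y)|}{\|\beta\|_2}\ge\frac\rho2 .
\]
\end{theorem}
\begin{proof}
Assume $X\ne0$ and apply Proposition~\ref{prop:key} with $\lambda_0=n\|X\|_2^2/(c_0\epsilon^4)$ in place of $\lambda$. If $m=0$, then $w(P)=0$. Otherwise, part (b) and $\phi(u)\le|u|/2$ give, for all unit vectors $a$,
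\[
\|XVa\|_1\ \ge\ 2c_0\epsilon^4m+\lambda_0\|Va\|_2^2\ \ge\ \sqrt{8c_0\epsilon^4\lambda_0m}\,\|Va\|_2 .
\]
In particular $V$ is injective. Let $\Vcal$ be its range. Comparing with $\|Xv\|_1\le\sqrt n\|X\|_2\|v\|_2$ shows that $m\le1/8$. By part (a), $S=\emptyset$ and $w(P)^2\le40\lambda_0m/\epsilon$, which proves~\eqref{eq:minmax}.

The first bound on the loss follows from the Lipschitz property. For the second, assume $\rho>0$ and choose a unit vector $v\in\Vcal$ with $\tilde Xv=0$. Since $\ell(u,y)+\ell(-u,y)\ge\|u\|_1$, the errors at $\beta=Tv$ and $\beta=-Tv$ add up to at least $T\rho-2n\log2$. Let $T\to\infty$.
\end{proof}

We always have $w(P)\le\sqrt n\|X-XPP^T\|_2$, which is the bound of~\cite[Section 2.2]{DKRD23}. Minimizing that bound can be far from optimal. Let $X$ have the rows $e_1,\dots,e_r$ and $n-r$ copies of $e_{r+1}/(2\sqrt{n-r})$. By the last argument, the truncated SVD of rank $r$ has error at least $\sqrt{n-r}/4$, whereas $w(e_{r+1})=\sqrt r$.

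\section{The forward error of nonlinear methods}\label{sec:forward}

We now let the decoder return a vector in $\R^d$. The forward error of $(\Enc,\Dec)$ is the supremum of $\|\Dec(\Enc(y))-\beta_d(y)\|_2$ over the domain of $\Enc$.

\subsection{Upper bound on the gain}

\begin{theorem}\label{thm:forward}
Let $P$ be the matrix of Theorem~\ref{thm:lowrank}. For every $\lambda>0$ and $y\in[-1,1]^n$,
\[
\|P\beta_P(y)-\beta_d(y)\|_2\le w(P)/\lambda .
\]
Suppose that either (i) $\Enc:[-1,1]^n\to\R^k$ is continuous, or (ii) $\Enc$ is defined on hard labels and takes at most $2^{k/9}$ values. Then for every decoder the forward error $\eta$ satisfies
\[
\eta\ \ge\ \frac{c_*\epsilon^{5/2}}{8\kappa}\cdot\frac{w(P)}{\lambda}.
\]
\end{theorem}
\begin{proof}
We have $\nabla\Lcal_y(\beta)=X^Tz+\lambda\beta$ with $z=\frac12(\tanh(X\beta/2)-y)\in[-1,1]^n$. As observed in~\cite[Section 3.1]{DKRD23}, optimality of $\beta_P$ gives $\nabla\Lcal_y(P\beta_P)=(I-PP^T)X^Tz$. This vector has norm at most $w(P)$, so strong convexity proves the first claim.

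For the second, assume $w(P)>0$. We must show that $\eta\ge\rho/(8\lambda\kappa)$. For any labels $y$ and $y'$ we have $\nabla\Lcal_{y'}(\beta_d(y))=\frac12X^T(y-y')$. Since the gradient is $\lambda\kappa$-Lipschitz and vanishes at $\beta_d(y')$,
\begin{equation}\label{eq:collision}
\Enc(y)=\Enc(y')\quad\Longrightarrow\quad\|X^T(y-y')\|_2\le2\lambda\kappa\|\beta_d(y)-\beta_d(y')\|_2\le4\lambda\kappa\eta .
\end{equation}
In case (i), the Borsuk--Ulam theorem gives a unit vector $v\in\Vcal$ such that $y=\tanh(TXv)$ satisfies $\Enc(y)=\Enc(-y)$. Then $2\lambda\kappa\eta\ge y^TXv\ge\rho-n/T$, and we let $T\to\infty$.

In case (ii), suppose that $4\lambda\kappa\eta\le\rho/2$. Let $\mathcal Y$ contain one label vector for each value of $\Enc$. For $v\in\Vcal$, apply~\eqref{eq:collision} to $\sign(Xv)$ and its representative in $\mathcal Y$. Together with~\eqref{eq:minmax}, this gives
\[
\|Xv\|_1\le2\max_{y\in\mathcal Y}y^TXv\qquad\text{for all }v\in\Vcal .
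\]
A standard argument now shows that $\mathcal Y$ is exponentially large. Put $j=k+1$. By Lewis's theorem~\cite{Lewis78}, the $j$-dimensional space $X\Vcal$ has a basis matrix $U\in\R^{n\times j}$ whose nonzero rows satisfy $\sum_iu_iu_i^T/\|u_i\|_2=I$. Taking traces gives $\sum_i\|u_i\|_2=j$, and the Cauchy--Schwarz inequality gives $\|U^Ty\|_2\le\sqrt j$ for all labels $y$. For a standard Gaussian $\xi\in\R^j$,
\[
\sqrt{2/\pi}\;j=\EE\|U\xi\|_1\le2\,\EE\max_{y\in\mathcal Y}y^TU\xi\le2\sqrt{2j\log|\mathcal Y|}.
\]
Thus $k+1\le4\pi\log|\mathcal Y|\le(4\pi\log2)\,k/9<k$, a contradiction.
\end{proof}

\subsection{A matching example}

The next instance is a chain of coordinates that is pulled from one end. The first link with a negative label breaks the chain. The solution is therefore almost determined by two integers, although the solutions for different labels span all of $\R^d$.

\begin{theorem}\label{thm:chain}
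For all integers $d\ge2$ and $R\ge3$ there is an instance in $\R^d$ with $\lambda=1$ and $R^2/2\le\kappa\le R^2+2$ such that, on hard labels:
\begin{itemize}
\item[(i)] an encoder with at most $d(R^2+1)$ values achieves forward error at most $\eta_0=4d^{3/2}(\log R)/R$;
\item[(ii)] every linear sketch with fewer than $d$ features has forward error at least $R/(6d^{3/2})-\eta_0$.
\end{itemize}
\end{theorem}

For $d=\lceil\log^2R\rceil$, an encoder with $O(\log\kappa)$ bits thus beats $\Omega(\log^2\kappa)$ linear features by a factor $\Omega(\kappa/\log^7\kappa)$.

\begin{proof}
The matrix $X$ has $R^2$ light rows $e_1/R$, and the \emph{links} $R(e_{j+1}-e_j)$ for $1\le j<d$. Then $2R^2\le\|X\|_2^2\le4R^2+1$. Let $s$ be the sum of the labels of the light rows, and let $y_j$ be the label of link $j$. Since $\beta_d(-y)=-\beta_d(y)$, it suffices to treat $s\ge0$. Let $J$ be the first index with $y_J=-1$, or $J=d$ if there is none. The encoder stores $(s,J)$. The decoder returns $\hat\beta=t(e_1+\dots+e_J)$, where $t$ solves
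\[
Jt+F(t)=0,\qquad F(t)=\frac R2\tanh\frac{t}{2R}-\frac{s}{2R}.
\]
Note that $0\le Jt\le R/2$.

To prove (i), we find a point near $\hat\beta$ with small gradient. Let $\sigma(u)=1/(1+e^{-u})$ and $q_j=R\,\sigma(-y_jR(\beta_{j+1}-\beta_j))$. Omitting the terms with $q_0$ and $q_d$, we have
\[
\partial_j\Lcal_y(\beta)=\beta_j+y_jq_j-y_{j-1}q_{j-1}+\mathbf 1\{j=1\}F(\beta_1).
\]
The right side vanishes if we replace $\beta$ by $\hat\beta$ and each $q_j$ by $\hat q_j=\max\{J-j,0\}\,t$. Define $b_j$ by $R\,\sigma(-Rb_j)=\max\{\hat q_j,1/R\}$. Since $\hat q_j\le R/2$, we have $0\le b_j\le2(\log R)/R$. Let $\beta_1=t$ and
\[
\beta_{j+1}-\beta_j=\hat\beta_{j+1}-\hat\beta_j+y_jb_j .
\]
At this point $q_j=\max\{\hat q_j,1/R\}$ for $j\ne J$, and $q_J\le1/R$ if $J<d$. So $|q_j-\hat q_j|\le1/R$ for all links, and $\|\beta-\hat\beta\|_\infty\le2(d-1)(\log R)/R$. It follows that $\|\nabla\Lcal_y(\beta)\|_\infty\le2d(\log R)/R$. By strong convexity,
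\[
\|\beta_d(y)-\hat\beta\|_2\le\|\nabla\Lcal_y(\beta)\|_2+\|\beta-\hat\beta\|_2\le\eta_0 .
\]

For (ii), let $v$ be a unit vector with $P^Tv=0$. For some $J$ we have $|v_1+\dots+v_J|\ge\|v\|_\infty/2\ge1/(2\sqrt d)$. Choose labels with this $J$ and with $s=R^2$. Then $Jt\ge R/2-t/4$, so $t\ge R/(3d)$. The distance from $\beta_d(y)$ to the range of $P$ is at least $|v^T\hat\beta|-\eta_0\ge R/(6d^{3/2})-\eta_0$.
\end{proof}

\section{Future work}

The best factor in Theorem~\ref{thm:main} lies between $\log(1/\epsilon)$ and $\epsilon^{-5}$, and we have not optimized the constants. For the forward error we proved that the factor $\kappa$ is tight only for encoders with few bits. Its true order for continuous encoders and for embeddings remains open. Finally, a gated sketch is defined on all of $\R^d$, so it is natural to ask for an out-of-sample version of Theorem~\ref{thm:main}.

\appendix

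\section{Extension to other losses}

Replace $\log(1+e^{-u})$ by a convex, nonincreasing, nonnegative, $1$-Lipschitz function $\psi$ with $b=\psi(0)-\psi(1)>0$, such as the hinge loss. Then $\exc(P,Q)\le C_\psi\epsilon^{-5}\Delta_k$ still holds for a gated sketch with at most $r$ features, where $C_\psi$ depends only on $\psi$.

To see this, apply Proposition~\ref{prop:key} with $\lambda/b$ in place of $\lambda$. The proof of Lemma~\ref{lem:upper} gives $\exc(P,Q)\le4m\psi(0)+20m/(b\epsilon)$. For the lower bound, convexity and monotonicity give
\[
\psi(u)+\psi(-u)\ge2\psi(0)\qquad\text{and}\qquad\psi(0)-\psi(|u|)\ge b\min\{1,|u|\}\ge b\,\phi(u).
\]
Moreover, the loss of the score $u$ on the label $\tanh(Tu)$ is at most $\psi(|u|)+1/T$. The antipodal argument of Section~\ref{sec:mainproof} then yields $\Delta_k\ge b\,c_0\epsilon^4m$.

\section{Proofs for Section~\ref{sec:loss}}\label{app:proofs}

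\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Write $p_i=e^{t_i}$, and put $Y=\diag(\lambda p)^{-1/2}X$ and $B=YY^T$. Then $A=Y^TY$ and $Yf(A)Y^T=g(B)$, so $\tau_i=g(B)_{ii}$. Let $\Lambda(s)=\int_0^sf$, which satisfies $0\le\Lambda(s)\le\log(1+s)$ for $s\ge0$. Define
\[
\Psi(t)=\sum_{i=1}^n\Big(\frac{\log(1+e^{t_i})}{\theta}-\frac{t_i}{2n}\Big)+\tr\Lambda(B).
\]
With $E_i=e_ie_i^T$ we have $\partial_iB=-(E_iB+BE_i)/2$. Hence $\partial_i\tr\Lambda(B)=\tr(f(B)\,\partial_iB)=-\tau_i$, and
\[
\partial_i\Psi=\frac{c_i}{\theta}-\frac1{2n}-\tau_i .
\]
So $p$ is $\theta$-balanced exactly when $\|\nabla\Psi\|_\infty\le1/(2n)$.

We run coordinate descent from $p_i=\theta$, where $\Psi\le H$. Since $\theta\le n/2$ and both $t_i$ and $c_i$ are at most $\log(1+p_i)$, we have $\Psi\ge\frac3{4\theta}\sum_ic_i\ge0$. Thus $c_i/\theta\le4H/3$ whenever $\Psi\le H$. Because $0\le\partial_ic_i\le c_i$, the function $c_i/\theta$ is $4H$-Lipschitz in $t_i$ within distance one of such a point.

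Next, let $K=(I+B)^{-1}$. Then $\partial_iK=K(E_iB+BE_i)K/2$ has Frobenius norm at most one. We can write $g(B)=\chi(K)$, where $\chi(s)=1-s/(1-s)$ for $s\le1/2$ and $\chi(s)=0$ otherwise. The function $\chi$ is $4$-Lipschitz, so it acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $\tau_i$ is $4$-Lipschitz in $t_i$.

Put $L=4H+4$. If $\Psi\le H$ and $|\partial_i\Psi|>1/(2n)$, then moving $t_i$ by $1/(2nL)$ in the direction of descent lowers $\Psi$ by at least $1/(8n^2L)$. The descent therefore stops at balanced weights after at most $8n^2LH$ steps. Each step needs one singular value decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
The example rests on the classical fact that Euclidean subspaces of $\ell_\infty^n$ are badly complemented. Let the rows $\omega_i$ of $\Omega\in\R^{n\times2q}$ form a $1/2$-net of the unit sphere that is closed under negation, with $4q\le n\le2\cdot25^q$. Then $\|a\|_2\le2\|\Omega a\|_\infty$ for all $a$. Put $k=n-2q$, and let the columns of $Z\in\R^{n\times k}$ be an orthonormal basis of the orthogonal complement of the range of $\Omega$. No row of $Z$ is zero, because by symmetry the range of $\Omega$ contains no coordinate vector. Set
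\[
X=\big[\,\Omega(\Omega^T\Omega)^{-1},\ \ RZ\,\big]\in\R^{n\times n},
\]
with $R$ so large that $R^2\ge2q$ and $\|x_i\|_2^2\ge q$ for all $i$. Choose $\lambda\ge2+R^2/4$ so large that $(1-1/\kappa)\|X^Ty\|_2^2\le1$ for all labels $y$.

\emph{The nonlinear method.} Write $y=\Omega a+Zc$. Then $X^Ty=(a,Rc)$ and $\|a\|_2\le2(1+\|c\|_2)$. Take $\Enc(y)=Z^Ty=c$ and $\Dec(c)=2Zc$. By~\eqref{eq:basic}, the loss is at most $n\log2-\|c\|_2^2/2$, while
\[
\OPT(y)\ge n\log2-\frac{\|X^Ty\|_2^2}{8\lambda}\ge n\log2-\frac{8+(8+R^2)\|c\|_2^2}{8\lambda}.
\]
Hence $\Delta_k\le1/\lambda$.

\emph{Gated sketches.} Let $Z'$ be the feature matrix of a gated sketch $(P,Q)$ with at most $k+q$ features. By~\eqref{eq:basic}, the sketched optimum is at least $n\log2-\|Z'^Ty\|_2^2/(8\lambda)$, and $\OPT(y)\le n\log2-\|X^Ty\|_2^2/(8\lambda\kappa)$. Therefore
\[
8\lambda\exc(P,Q)+1\ \ge\ \max_y\big(\|X^Ty\|_2^2-\|Z'^Ty\|_2^2\big).
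\]
It suffices to show that this maximum is at least $q/3$. If $S\ne\emptyset$, the average over uniformly random hard labels is $\|X\|_F^2-\|Z'\|_F^2\ge q$.

If $S=\emptyset$, the maximum equals $w(P)^2$, and we may assume that $w(P)\le R/2$. Choose orthonormal vectors $v_j=(a_j,b_j)\in\R^{2q}\times\R^k$, $j=1,\dots,q$, with $P^Tv_j=0$. Since $R\|b_j\|_2\le\|Xv_j\|_2\le w(P)$, we have $\|a_j\|_2^2\ge3/4$. Also $a_j=\Omega^TXv_j$, and $\sum_j(\omega_i^Ta_j)^2\le1$ by Bessel's inequality. With independent standard normal $\xi_j$,
\[
\frac{3q}4\le\sum_{i,j}(\omega_i^Ta_j)(x_i^Tv_j)\le\sum_i\Big(\sum_j(x_i^Tv_j)^2\Big)^{1/2}
=\sqrt{\frac\pi2}\;\EE\Big\|X\sum_j\xi_jv_j\Big\|_1\le\sqrt{\frac{\pi q}2}\,w(P).
\]
Thus $w(P)^2\ge9q/(8\pi)\ge q/3$.
\end{proof}

\end{document}
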